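# Multi-echelon logistics network design with vendor managed inventory: nearly tight profit guarantees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vendor managed inventory; Multi-echelon network design; Single sourcing; Approximation algorithms; Hardness of approximation

**Abstract**

We study the joint choice of locations, supply lanes, prices, reorder intervals and retailers in a distribution network with a fixed number $L$ of facility levels. Suppose that some single-sourced network earns a margin $M$ before paying facility costs $C$. For any fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a single-sourced network with profit at least $2^{-L}\big(\sqrt M-\sqrt{(2^L-1)C}\big)_+^2-\varepsilon M$. Without facility costs it earns a share $2^{-L}$ of the single-sourced optimum, and a share $(1+1/k)^{-L}$ if each site may run $k$ separate supply streams. With arbitrary tariffs, parallel lanes and $L\ge2$, it is NP-hard to guarantee any share above $2(2-\sqrt2)^L\approx2(0.586)^L$ with one stream, or above $2(1+1/(2k))^{1-L}$ with $k$ streams. For every distribution of the facility costs over the levels, the two bounds agree up to absolute constant factors in $k$ and $M$ and the term $\varepsilon M$.

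## 1. Introduction

Under vendor managed inventory (VMI), the supplier owns the stock throughout its distribution network and decides when it is replenished. Shu et al. (2012) built this arrangement into a profit-maximizing design model. Their supplier opens warehouses, posts one price at each, coordinates the reorder intervals, and chooses which retailers to serve. A retailer pays the warehouse price plus a freight charge, and is lost if the sum exceeds its reserve price. They solved the model by branch-and-price and left two directions open: several levels of facilities, and approximation algorithms.

In this paper, we treat the two directions together. The product passes through a warehouse and $L-1$ further levels of depots. The supplier determines (i) the sites to open, (ii) the lane that feeds each of them, (iii) the warehouse prices, (iv) the reorder intervals, and (v) the retailers to serve. The difficulty comes from single sourcing. A depot passes the same price, freight and holding cost to everyone below it, although different retailers favor different upstream routes. This conflict recurs at every level. To measure its effect, we also let the algorithm run up to $k$ separately costed supply streams at a site. Single sourcing is the case $k=1$.

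Consider a single-sourced network with margin $M$ and with fixed and ordering costs $C_l$ at level $l$. Define

$$\bar M_k=\Big(1+\frac1k\Big)^{-L}M,\qquad \bar C_k=\Bigg(\sum_{l=1}^L\sqrt{\Big(1+\frac1k\Big)^{-l}C_l}\Bigg)^{2},\tag{1}$$

and write $z_+=\max\{z,0\}$. For fixed $L$, $k$ and $\varepsilon$, we obtain three results.

First, a polynomial-time algorithm finds a $k$-stream network with profit at least

$$\Big(\sqrt{\bar M_k}-\sqrt{\bar C_k}\Big)_+^2-\varepsilon M\ \ge\ \Big(\tfrac12\bar M_k-\bar C_k\Big)_+-\varepsilon M$$

(Theorem 1). The bound does not depend on the numbers of sites and retailers, and it needs no triangle inequality.

Second, the formula has the right form. With arbitrary tariffs, parallel lanes and $L\ge 2$, it is NP-hard to guarantee more than $(5\bar M_{4k}-\bar C_{4k})_++\varepsilon M$, for every choice of $M,C_1,\dots,C_L$ (Theorem 2).

Third, the two bounds show how much sourcing flexibility a deep network requires (Section 6). Without facility costs, and unless P = NP, $\Theta(L)$ streams per site are necessary and sufficient to guarantee a share of the single-sourced optimum that is independent of $L$.

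Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 prove the two theorems, and Section 6 compares them. Extensions and open questions follow in Sections 7 and 8.

## 2. Literature review

One line of research integrates location and inventory decisions. Teo and Shu (2004) embed the inventory cost of Roundy (1985) in a location model. Zhang (2001) and Shen (2006) study profit-maximizing location with reserve prices, and Shu et al. (2012) combine the two features. Li et al. (2013) give constant-factor algorithms for cost minimization with one level of warehouses, and Geunes et al. (2011) allow markets to be rejected at a penalty. For metric multi-level location, see Aardal et al. (1999), Zhang (2006), and Byrka and Rybicki (2012). There all customers prefer the same upstream route from a facility, so single sourcing costs nothing.

Another line seeks guarantees for profit. Feige et al. (2013) parameterize them by the margins of a benchmark solution, as we do. For one level of facilities, the method of Sviridenko et al. (2017) gives essentially $(1-1/e)M-C_1$, and Aggarwal et al. (2004) obtain $1-1/e$ for the underlying pricing problem. We do not improve these one-level constants. To our knowledge, no size-independent guarantee was available for $L$ single-sourced levels with route-dependent margins.

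The work closest to our methods concerns trees in layered graphs. Our relaxation has conditional packing constraints of the kind used by Bateni et al. (2009) and Chakrabarty et al. (2009). Independent top-down rounding, as in Garg et al. (2000), can use one site many times. We instead resample at every site and carry importance weights. Chen (1992) used this form of stratified sampling to estimate the size of search trees. What we add is its use for rounding, and a second-moment bound that follows from the packing constraints. Our hardness proof starts from the coverage construction of Feige (1998). Halperin and Krauthgamer (2003) and Krishnaswamy and Sviridenko (2012) also use such constructions recursively. The additional step here is to make every possible generation of a branching process compete for its own depots at the next level.

## 3. Model development

### 3.1. Notations and assumptions

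**Sets**

- $W_1,\dots,W_L$: disjoint sets of candidate sites. Those in $W_1$ are warehouses and the others are depots.
- $I=W_{L+1}$: the retailers.
- $\mathcal T$: a finite set of positive admissible reorder intervals.

A *lane* joins a member of $W_l$ to a member of $W_{l+1}$. Parallel lanes are allowed and represent different carriers or transportation modes.

**Inputs and parameters** (nonnegative rationals)

- $\lambda_i,v_i$: demand rate and reserve price of retailer $i$.
- $c_w$: unit cost of supplying warehouse $w$ from the plant.
- $c_e,g_e$: unit cost of lane $e$, and the tariff billed for it to the retailer.
- $F_w$: fixed cost at site $w$.
- $K_w,h_w$: ordering cost and holding cost rate at site or retailer $w$.

**Decisions**

A network consists of *streams*. Each stream is located at a site $w$, has an interval $T\in\mathcal T$, and costs $F_w+K_w/T$. A warehouse stream has a price $p\ge0$. A depot stream is fed through one lane by one stream of the preceding level. Each served retailer also has an interval in $\mathcal T$ and is fed through one lane by one stream of level $L$.

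A *$k$-stream network* has at most $k$ streams at every site. A 1-stream network is called *single-sourced*.

Suppose that retailer $i=w_{L+1}$ is served at price $p$ through sites $w_1,\dots,w_L$ and lanes $e_1,\dots,e_L$, with intervals $T_1,\dots,T_{L+1}$. We require $p+\sum_lg_{e_l}\le v_i$. Put $\bar T_l=\max_{j\ge l}T_j$ and $\bar T_{L+2}=0$. The *margin* earned from $i$ is

$$\lambda_i\Big(p-c_{w_1}+\sum_{l=1}^L(g_{e_l}-c_{e_l})\Big)-\frac{K_i}{T_{L+1}}-\frac{\lambda_i}{2}\sum_{l=1}^{L+1}h_{w_l}(\bar T_l-\bar T_{l+1}).\tag{2}$$

The inventory terms are those of Roundy (1985, 1986). For $L=1$ and $c_e=0$, we recover the revenue and cost terms of Shu et al. (2012), with intervals restricted to $\mathcal T$.

Let $M$ be the total margin of a network and $C_l$ the total cost of its streams at level $l$. Its *facility cost* is $C=\sum_lC_l$, and its profit is $M-C$. The empty network is allowed.

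### 3.2. Model formulation

The *candidate prices* are $0$ and all nonnegative numbers $v_i-\sum_lg_{e_l}$, over lane paths from a warehouse to a retailer $i$. A *route* of level $l$ is a sequence

$$u=(w_1,p,T_1,e_1,w_2,T_2,\dots,e_{l-1},w_l,T_l)$$

along consecutive lanes, with $p$ a candidate price. We write $|u|=l$, and $s\preceq u$ if the route $s$ is a prefix of $u$, possibly $u$ itself. The prefix of level $l-1$ is $u^-$. The empty route $\emptyset$ has level $0$.

For $1\le l\le L$, put $f_u=F_{w_l}+K_{w_l}/T_l$. At level $L+1$, keep only the routes that respect the reserve price and have positive margin (2), denoted by $m_u$. Let $U(w)$ be the set of routes ending at $w$. For fixed $L$ there are polynomially many routes. Consider the constraints

$$x_\emptyset=1,\qquad x\ge0,\qquad \sum_{u\in U(w):\,s\preceq u}x_u\le x_s\quad\text{for all } w\in W_l,\ |s|<l\le L+1.\tag{3}$$

Every single-sourced network gives a solution of (3) with

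$$\sum_{|u|=L+1}m_ux_u\ge M,\qquad\sum_{|u|=l}f_ux_u=C_l\quad(1\le l\le L).\tag{4}$$

To see this, raise each warehouse price until one of its retailers pays its reserve price, using price $0$ if it has no retailer. Then drop the retailers with nonpositive margin, and let $x$ indicate the routes in use.

Conversely, a prefix-closed set of routes of levels at most $L$, with at most $k$ ending at each site, defines the streams of a $k$-stream network. Retailer $i$ may then be served by any $u\in U(i)$ such that $u^-$ is in the set.

## 4. Solution procedure

### 4.1. The rounding procedure

Fix rational parameters $\tau_1,\dots,\tau_L>0$ and define

$$S_0=1,\qquad S_l=\Big(1+\frac1k\Big)S_{l-1}+\tau_l.\tag{5}$$

We first solve the linear program

$$LP(\tau):\quad\max\ \frac1{S_L}\sum_{|u|=L+1}m_ux_u-\sum_{l=1}^L\frac1{\tau_l}\sum_{|u|=l}f_ux_u\quad\text{subject to (3)}.$$

If all $f_u$ vanish, we also allow $\tau=0$ and omit the cost terms here and below. Discard the routes with $x_u=0$. By (3), the remaining routes are prefix-closed.

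The procedure gives each route a weight $\omega_u\ge0$. It starts from $\omega_\emptyset=1$ and treats the levels $l=1,\dots,L$ in order.

*Step 1:* For each route $u$ of level $l$ and each $w\in W_l$, compute

$$a_u=\omega_{u^-}\frac{x_u}{x_{u^-}},\qquad Z_w=\sum_{u\in U(w)}a_u.$$

*Step 2:* At each site $w$ with $Z_w>0$, make $k$ draws. A draw selects $u\in U(w)$ with probability $a_u/(Z_w+k\tau_l)$, and selects nothing with the remaining probability. Given the earlier levels, all draws are independent.

*Step 3:* If $u\in U(w)$ was drawn $n_u$ times, set $\omega_u=n_u(Z_w/k+\tau_l)$. Open a stream for $u$ if $n_u>0$.

Finally, compute $a_u$ and $Z_i$ at level $L+1$ as in Step 1. Serve each retailer with $Z_i>0$ by a route of largest margin among those with $a_u>0$.

A route can be drawn only if $\omega_{u^-}>0$. Hence the output is always a $k$-stream network.

### 4.2. Bounding the second moments

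Condition on the levels before $l$. The counts $n_u$ at a site are multinomial. For routes $u\in U(w)$ and $u'$ of level $l$, we therefore have $\mathbb E[\omega_u\mid\text{past}]=a_u$ and

$$\mathbb E[\omega_u\omega_{u'}\mid\text{past}]=\begin{cases}a_ua_{u'},&u'\notin U(w),\\(1-1/k)\,a_ua_{u'},&u'\in U(w),\ u'\ne u,\\(1-1/k)\,a_u^2+a_u(Z_w/k+\tau_l),&u'=u.\end{cases}\tag{6}$$

In particular, $\mathbb E\,\omega_u=\mathbb E\,a_u=x_u$ by induction, and $\mathbb E\,a_u=x_u$ at level $L+1$ as well.

**Proposition 1.** *If $0\le l\le L$, $w\in W_{l+1}$ and $u\in U(w)$, then $\mathbb E[a_uZ_w]\le S_lx_u$.*

**Proof.** Put $\Delta_0=1$ and $\Delta_l=S_l-S_{l-1}$. We prove the proposition by induction, together with the inequality

$$\mathbb E[\omega_u\omega_{u'}]\le x_ux_{u'}\sum_{s\preceq u,\ s\preceq u'}\frac{\Delta_{|s|}}{x_s}\qquad(|u|=|u'|=l).\tag{7}$$

For $l=0$, both sides of (7) equal $1$. Suppose that (7) holds at level $l$. For routes $u,u'$ of level $l+1$, Step 1 gives

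$$\mathbb E[a_ua_{u'}]\le x_ux_{u'}\sum_{s\preceq u^-,\ s\preceq u'}\frac{\Delta_{|s|}}{x_s}.\tag{8}$$

Summing over $u'\in U(w)$ and applying (3), we obtain

$$\mathbb E[a_uZ_w]\le x_u\sum_{s\preceq u^-}\frac{\Delta_{|s|}}{x_s}\sum_{u'\in U(w):\,s\preceq u'}x_{u'}\le x_u\sum_{j=0}^l\Delta_j=S_lx_u.$$

This is the proposition for $l$.

Now let $l<L$. For $u\ne u'$, (6) and (8) give (7) at level $l+1$. For $u=u'$, (6) adds at most

$$\mathbb E[a_u(Z_w/k+\tau_{l+1})]\le x_u(S_l/k+\tau_{l+1})=x_u\Delta_{l+1}$$

to the right side of (8). This is exactly the term $s=u$ in (7). □

### 4.3. The profit guarantee

**Proposition 2.** *For fixed $L$ and $k$, a $k$-stream network whose profit is at least the value of $LP(\tau)$ can be found deterministically in polynomial time.*

**Proof.** If $Z_i>0$, the margin earned from retailer $i$ is at least the weighted average $\sum_{u\in U(i)}m_ua_u/Z_i$. Also $1/Z\ge2/S_L-Z/S_L^2$ for all $Z>0$, and every open stream of level $l$ has weight at least $\tau_l$. In every outcome, the profit is therefore at least

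$$\Psi=\sum_{i\in I}\sum_{u\in U(i)}m_ua_u\Big(\frac2{S_L}-\frac{Z_i}{S_L^2}\Big)-\sum_{l=1}^L\sum_{|u|=l}\frac{f_u\omega_u}{\tau_l}.$$

Retailers with $Z_i=0$ contribute zero to both quantities. By Proposition 1, $\mathbb E\Psi$ is at least the value of $LP(\tau)$.

The function $\Psi$ is a quadratic polynomial in the level-$L$ weights plus a linear function of the other weights. Suppose that the draws before level $l$, and some draws at level $l$, have been fixed. The conditional first and second moments of the level-$l$ weights are explicit, since the remaining draws at that level are independent with known probabilities. By (6), the first and second moments at each later level are linear functions of those at the preceding level.

The conditional expectation of $\Psi$ can thus be computed exactly in polynomial time. Fix the draws one at a time, each time choosing a possible outcome that does not decrease it. □

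It remains to choose $\tau$.

**Theorem 1.** *Fix integers $L,k\ge1$ and $\varepsilon>0$. A deterministic polynomial-time algorithm returns a $k$-stream network whose profit is at least*

$$\Big(\sqrt{\bar M_k}-\sqrt{\bar C_k}\Big)_+^2-\varepsilon M$$

*for every single-sourced network with margin $M\ge0$ and level costs $C_1,\dots,C_L$. If $F_w=K_w=0$ at all sites, the profit is at least $(1+1/k)^{-L}$ times the single-sourced optimum.*

**Proof.** Write $\tau_l=(1+1/k)^lt_l$ and $\phi_l=(1+1/k)^{-l}C_l$. Then (5) gives $S_L=(1+1/k)^L(1+\sum_lt_l)$. By (4) and Proposition 2, the profit is at least

$$\frac{\bar M_k}{1+\sum_lt_l}-\sum_{l=1}^L\frac{\phi_l}{t_l}.\tag{9}$$

Taking $\tau=0$ proves the last assertion.

In general, we may assume that $\varepsilon$ is rational. We try every vector $t$ whose entries are positive multiples of $\varepsilon/L$ not exceeding $1/\varepsilon+\varepsilon/L$. We return the best network found, or the empty network if that is better.

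There is nothing to prove unless $\bar M_k>\bar C_k$. In that case put

$$t_l^*=\frac{\sqrt{\phi_l}}{\sqrt{\bar M_k}-\sqrt{\bar C_k}}.$$

At $t^*$, expression (9) equals $(\sqrt{\bar M_k}-\sqrt{\bar C_k})^2$, where terms with $\phi_l=0$ are read as zero. If $\sum_lt_l^*>1/\varepsilon$, this value is at most $\varepsilon M$, and the empty network suffices. Otherwise, round each $t_l^*$ up to the grid. The cost terms in (9) do not increase, and the first term falls by at most $\varepsilon M$. □

## 5. Hardness of approximation

### 5.1. A coverage gadget

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the regular form). An instance is a biregular bipartite graph with sides $J,J'$ and a map $\pi_{jb}:\Sigma\to\Sigma'$ on each edge $jb$. A labeling $\sigma$ satisfies the edge if $\pi_{jb}(\sigma(j))=\sigma(b)$. For every $\delta>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish two cases. In the *yes case*, some labeling satisfies all edges. In the *no case*, every labeling satisfies at most a fraction $\delta$ of them.

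The next statement is a form of Feige's coverage gap. We include a proof of the exact properties that we need.

**Proposition 3.** *For every $\zeta\in(0,1)$ there are constants $\delta$ and $D$ with the following property. From a Label Cover instance one can build, in polynomial time, a finite probability space $\Omega$ and events $\Omega_{j\alpha}$ $(j\in J,\ \alpha\in\Sigma)$, with $N=|J|\ge1/\zeta$, such that:*

*(a) each event has probability $1/N$, and each point lies in at most $D$ events;*

*(b) in the yes case, the events $\Omega_{j\sigma(j)}$ partition $\Omega$ for some $\sigma$;*

*(c) in the no case, for every $y\in[0,1]^{J\times\Sigma}$ and $t=\sum_{j,\alpha}y_{j\alpha}/N$,*

$$\mathbb E_{\xi\in\Omega}\Big[1-\prod_{(j,\alpha):\,\xi\in\Omega_{j\alpha}}(1-y_{j\alpha})\Big]\le1-e^{-t}+\zeta.$$

**Proof.** Taking disjoint copies of the instance ensures $N\ge1/\zeta$. Let $d$ be a constant. A point of $\Omega$ consists of a uniform $b\in J'$, independent uniform neighbors $j_1,\dots,j_d$ of $b$, and a uniform map $\chi:\Sigma'\to\{1,\dots,d\}$. It lies in $\Omega_{j\alpha}$ if $j_r=j$ and $\chi(\pi_{jb}(\alpha))=r$ for some $r$.

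These $d$ alternatives are disjoint, and each has probability $1/(Nd)$. This gives (a) with $D=d|\Sigma|$. If $\sigma$ satisfies all edges, the point lies in $\Omega_{j\sigma(j)}$ exactly when $j=j_{\chi(\sigma(b))}$. This gives (b).

For (c), choose each event independently with probability $y_{j\alpha}$. Since $1-e^{-t}$ is concave, it suffices to treat 0–1 vectors $y$. We may also assume $t\le t_0=\ln(1/\zeta)$. Let $\Lambda_j=\{\alpha:y_{j\alpha}=1\}$, so the mean size of these lists is $t$. For a constant $H$, call $(b,j_1,\dots,j_d)$ *good* if its $d$ lists have size at most $H$ and their projections to $b$ are pairwise disjoint.

Some list is too large with probability at most $dt_0/H$. Two given positions have lists of size at most $H$ with intersecting projections with probability at most $H^2\delta$. Indeed, label each $j$ randomly from its list, and label each $b$ by projecting a fresh random member of the list of a random neighbor, using arbitrary labels for empty lists. A larger probability would make this labeling satisfy more than a fraction $\delta$ of the edges in expectation.

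Given a good tuple, the point lies in no chosen event with probability at least $(1-1/d)^{\sum_r|\Lambda_{j_r}|}$. By Jensen's inequality, the uncovered probability is at least

$$(1-1/d)^{dt}-dt_0/H-d^2H^2\delta.$$

Choose $d$ large, then $H$ large, and then $\delta$ small. The bound is then at least $e^{-t}-\zeta$ on $[0,t_0]$. □

### 5.2. Constructing the network

Fix $L\ge2$, $k\ge1$, $\varepsilon>0$, and rationals $M>0$ and $C_1,\dots,C_L\ge0$. Put $\eta=\varepsilon/2$. The function $2t/(2+t)-(1-e^{-t})$ is positive for $t>0$ and tends to $1$ as $t\to\infty$. We can therefore choose $0<\zeta<\min\{1,\eta/k\}$ such that

$$1-e^{-t}+\zeta\le\frac{2t}{2+t}\qquad\text{for all }t\ge\eta/k.\tag{10}$$

Apply Proposition 3 with this $\zeta$.

**Sites.** We define a tree with node sets $V_1,\dots,V_L$, and a branching process with generations $X_l\subseteq V_l$. Let $P_l$ be the law of $X_l$, and let $x_u=\Pr[u\in X_l]$ for $u\in V_l$. The set $V_1=X_1$ consists of the root. The root is located at the only warehouse, whose fixed cost is $C_1$.

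Given level $l<L$, create a depot $(B,j)\in W_{l+1}$ for each $B$ in the support of $P_l$ and each $j\in J$. Its fixed cost is $C_{l+1}P_l(B)/N$. For each $u\in B$ and $\alpha\in\Sigma$, create a child $(u,B,j,\alpha)$ of $u$, located at this depot.

Each $u\in X_l$ produces offspring independently of the others, as follows. Draw $\xi\in\Omega$. For each $(j,\alpha)$ with $\xi\in\Omega_{j\alpha}$, independently draw a fresh set $B$ from $P_l$ conditioned on $u\in B$, and put $(u,B,j,\alpha)$ in $X_{l+1}$. Then

$$x_{(u,B,j,\alpha)}=x_u\cdot\frac1N\cdot\frac{P_l(B)}{x_u}=\frac{P_l(B)}N>0.\tag{11}$$

**Retailers.** Each $B$ in the support of $P_L$ is a retailer with demand $MP_L(B)$.

**Lanes.** Give the non-root nodes distinct numbers $n(u)\in\{1,\dots,n\}$, and let $\Gamma=3^{n+1}$. Each such node has its own lane, from the site of its parent to its own site, with tariff $3^{n(u)}$. Let $\gamma(u)$ be the sum of the tariffs on the tree path to $u$. For each retailer $B$ and each $u\in B$, add a lane from the site of $u$ to $B$ with tariff $\Gamma-\gamma(u)$.

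Every lane has unit cost $\Gamma$, and every reserve price is $v=L\Gamma+1$. The plant-to-warehouse cost and all inventory costs are zero, and $\mathcal T=\{1\}$. Thus no retailer yields a margin above $1$ per unit.

We have $|X_l|\le D^{l-1}$, so the support of $P_l$ has at most $(|V_l|+1)^{D^{l-1}}$ members. Since $L$ and $D$ are constants, the instance and all its probabilities can be computed in polynomial time.

**Proposition 4.** *In the yes case, there is a single-sourced network with margin $M$ and level costs $C_1,\dots,C_L$.*

**Proof.** Call the root *correct*. Call $(u,B,j,\alpha)$ correct if $u$ is correct and $\alpha=\sigma(j)$. By Proposition 3(b), a correct node always has exactly one correct offspring. Hence every $B$ in the support of $P_l$ contains exactly one correct node, and every depot hosts exactly one.

Feed each depot through the lane of its correct node. Feed each retailer $B$ through the lane belonging to its correct member. Every retailer then pays total tariff $\Gamma$, and the price $p=v-\Gamma$ gives margin $1$ per unit. The fixed costs at level $l$ sum to $C_l$. □

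### 5.3. Bounding the profit in the no case

Fix a nonempty $k$-stream network. Let $O$ be the set of nodes $u$ such that some stream is supplied through exactly the lanes of the tree path to $u$. This set contains the root and is closed under taking parents. Distinct members of $O$ correspond to distinct streams. Define

$$q_l=\sum_{u\in O\cap V_l}x_u,\qquad G_l=\Pr[X_l\cap O\ne\emptyset].$$

We have $q_l\ge G_l\ge G_L$. The depot $(B,j)$ hosts at most $k$ members of $O$, and none unless $B$ meets $O$. By (11),

$$q_1=1,\qquad q_{l+1}\le kG_l,\qquad\text{facility cost}\ \ge\ \sum_lC_lq_l.\tag{12}$$

**Proposition 5.** *The margin of the network is at most $(G_L+\eta)M$.*

**Proof.** Suppose that retailer $B$ is served with positive margin, at price $p$, through the lane belonging to $u\in B$. Let $u_2,\dots,u_L=u$ be the tree path to $u$. Let $u'_2,\dots,u'_L$ be the nodes whose lanes are actually used. The total tariff is $\Gamma+\theta$, where

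$$\theta=\sum_{l=2}^L\big(3^{n(u'_l)}-3^{n(u_l)}\big).$$

A positive margin and the reserve price together require $v-1<p+\Gamma+\theta\le v$. Hence the integer $\theta$ is determined by $p$.

Expansions in base $3$ with digits $-1,0,1$ are unique. If $\theta=0$, the two paths coincide and $u\in O$. Such retailers have total demand at most $G_LM$.

If $\theta\ne0$, its expansion has a digit $-1$. The lowest such digit identifies a node $s$ on the path to $u$, and $s$ depends only on $p$. The retailers containing $s$ or a descendant of $s$ have total demand at most $x_sM\le M/N$. The warehouse has at most $k$ prices, and $k/N\le k\zeta\le\eta$. □

**Proposition 6.** *In the no case, if $G_L\ge\eta$, then*

$$\frac1{G_l}\ge\frac1{q_l}+\frac12\sum_{r<l}\frac1{q_r}\qquad(1\le l\le L).$$

**Proof.** Fix $l$. For $u\in V_r$ with $r\le l$, let $y_u$ be the probability that the branching process started at $u$ meets $O\cap V_l$. Then $y_u=0$ unless $u\in O$. Put $Y_r=\sum_{u\in V_r}x_uy_u$. We have $Y_1=G_l$ and $Y_l=q_l$, and the union bound gives $Y_r\ge G_l\ge\eta$.

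For $r<l$ and $u\in V_r$, let $y_{j\alpha}$ be the mean of $y_{(u,B,j,\alpha)}$ over the conditional draw of $B$. Given $\xi$, the offspring of $u$ are drawn and evolve independently. So $y_u$ equals the left side of Proposition 3(c), and

$$y_u\le1-e^{-t_u}+\zeta,\qquad t_u=\frac1N\sum_{j,\alpha}y_{j\alpha}=\sum_{s\text{ a child of }u}\frac{x_s}{x_u}\,y_s.$$

Average over $u\in O\cap V_r$ with weights $x_u/q_r$. The mean of $t_u$ is $t=Y_{r+1}/q_r$, which is at least $\eta/k$ because $q_r\le k$. Concavity and (10) give $Y_r/q_r\le2t/(2+t)$, that is,

$$\frac1{Y_r}\ge\frac1{Y_{r+1}}+\frac1{2q_r}.$$

Summing over $r<l$ completes the proof. □

**Theorem 2.** *Fix $L\ge2$, $k\ge1$, $\varepsilon>0$, and rationals $M>0$ and $C_1,\dots,C_L\ge0$. In the model of Section 3, it is NP-hard to distinguish the following cases.*

*(Yes) Some single-sourced network has margin $M$ and level costs $C_1,\dots,C_L$.*

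*(No) Every $k$-stream network has*

*(i) margin at most $\big(2(1+\frac1{2k})^{1-L}+\varepsilon\big)M$;*

*(ii) margin at most $\big(2(2-\sqrt2)^L+\varepsilon\big)M$, if $k=1$; and*

*(iii) profit at most $(5\bar M_{4k}-\bar C_{4k})_++\varepsilon M$.*

*This holds with one warehouse, equal lane costs, equal reserve prices and no inventory costs. If all $C_l$ are zero, all fixed costs are zero.*

**Proof.** The yes case is Proposition 4. In the no case, the bounds are trivial for the empty network. If $G_L<\eta$, they follow from Proposition 5.

Assume $G_L\ge\eta$. Put $z_l=1/q_l$ and $Q_l=z_1+\dots+z_l$, with $Q_0=0$. By Proposition 6 and (12),

$$\frac1{G_l}\ge z_l+\frac{Q_{l-1}}2\ge\frac{Q_l}2\quad(l\le L),\qquad z_{l+1}\ge\frac1{kG_l}\ge\frac{Q_l}{2k}\quad(l<L).\tag{13}$$

(i) Since $Q_1=1$, we get $Q_L\ge(1+\frac1{2k})^{L-1}$. Now use $G_L\le2/Q_L$ and Proposition 5.

(ii) Define $\hat z_1=1$ and $\hat z_{l+1}=\hat z_l+\frac12\sum_{r<l}\hat z_r$. For $k=1$, induction in (13) gives $z_l\ge\hat z_l$ and $1/G_L\ge\hat z_{L+1}$. We have $\hat z_1=\hat z_2=1$ and $\hat z_{l+2}=2\hat z_{l+1}-\hat z_l/2$. Therefore

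$$\hat z_{L+1}=\tfrac12\Big[\big(1+\tfrac1{\sqrt2}\big)^L+\big(1-\tfrac1{\sqrt2}\big)^L\Big]\ge\tfrac12(2-\sqrt2)^{-L},$$

and Proposition 5 applies again.

(iii) Let $\rho=1+1/(4k)$ and $R=\sum_l\rho^{-l}z_l$. Then $R\ge1/\rho\ge4/5$. By (13),

$$Q_l=Q_{l-1}+z_l\ge\rho Q_{l-1}+z_l/2.$$

Hence $Q_L\ge\rho^LR/2$ and $MG_L\le4\bar M_{4k}/R$. The Cauchy–Schwarz inequality gives $\sum_lC_l/z_l\ge\bar C_{4k}/R$. By (12) and Proposition 5, the profit is at most

$$\frac{4\bar M_{4k}-\bar C_{4k}}R+\eta M\le(5\bar M_{4k}-\bar C_{4k})_++\varepsilon M.\qquad□$$

## 6. Comparison of the bounds

We first consider instances without facility costs. Setting all $C_l=0$ in the two theorems gives the following.

**Corollary 1.** *Assume P ≠ NP, and fix $L\ge2$ and $k$. Let $\alpha(L,k)$ be the supremum of the shares of the single-sourced optimum that a polynomial-time algorithm can guarantee with $k$ streams, when $F_w=K_w=0$ at all sites. Then*

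$$2^{-L}\le\alpha(L,1)\le2(2-\sqrt2)^L,\qquad\Big(1+\frac1k\Big)^{-L}\le\alpha(L,k)\le2\Big(1+\frac1{2k}\Big)^{1-L}.$$

Thus no bounded number of streams removes the exponential loss. With $k=L$ streams the share is at least $1/e$. Conversely, a share of $\alpha_0>0$ requires $2k+1\ge(L-1)/\ln(2/\alpha_0)$, since $\ln(1+\frac1{2k})\ge\frac1{2k+1}$.

We next ask by how much the margin must exceed the facility cost before a profitable design can be found efficiently. Put $b(k)=k\big((1+1/k)^L-1\big)$.

**Corollary 2.** *Fix $L\ge2$, $k$ and $\beta>1$, and suppose that some single-sourced network has $M>0$ and $M\ge\beta C$. A $k$-stream network with positive profit can be found in polynomial time if $\beta>b(k)$. Finding one is NP-hard if $\beta<b(4k)/5$, and also if $k=1$ and $\beta<\frac12(1+1/\sqrt2)^L$.*

**Proof.** The Cauchy–Schwarz inequality gives

$$\bar C_k\le C\sum_{l=1}^L(1+1/k)^{-l}=(1+1/k)^{-L}b(k)\,C,$$

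with equality when $C_l$ is proportional to $(1+1/k)^{-l}$. Theorem 1 therefore yields profit at least

$$(1+1/k)^{-L}\big(\sqrt M-\sqrt{b(k)C}\big)_+^2-\varepsilon M.$$

This is positive for $\beta>b(k)$ and small $\varepsilon$.

For hardness, take $C_l$ proportional to $(1+1/(4k))^{-l}$ with total $5M/b(4k)$. Then $\bar C_{4k}=5\bar M_{4k}$. Apply Theorem 2 with a rational $\varepsilon$, and add $\varepsilon M$ to the fixed cost of the warehouse. In the no case, (iii) shows that no network is profitable. In the yes case, $C=(5/b(4k)+\varepsilon)M\le M/\beta$ for small $\varepsilon$.

For $k=1$, start from $C_l=0$ and give the warehouse a rational fixed cost slightly above the margin bound in (ii). □

The critical ratio of margin to facility cost is thus exponential in $L$ under single sourcing. It is $\Theta(L)$ for $k\ge L$, because then $L\le b(4k)\le b(k)\le(e-1)L$.

## 7. Extension and generalization

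### 7.1. Volume-dependent costs and safety stocks

Section 4 uses only that $f_u\ge0$ and that $f_u$ and $m_u$ are determined by the route. Suppose that a stream also pays a concave function of its volume, given as the minimum of a list of affine functions with nonnegative intercepts. Add the index of the affine piece to the route, charge the intercept to $f_u$, and charge the slope to the margins.

This accounting is exact for the benchmark with its minimizing pieces, and it can only overstate the cost of the output. Theorem 1 therefore holds with $M$ and $C_l$ defined by this split. The same argument covers safety stock costs given in this form as functions of the total demand variance.

### 7.2. Benchmarks with several streams

Suppose that the benchmark has up to $k'$ streams per site. After adjusting its prices, merge any streams with identical routes. Replace the right side of (3) by $k'x_s$ for sites, leaving it unchanged for retailers. The proof of Proposition 1 then gives $k'S_lx_u$ at sites and $S_lx_u$ at retailers, provided that $1/k$ is replaced by $k'/k$ in (5). Hence Theorem 1 holds with the same replacement in (1). In particular, without facility costs, the $k$-stream problem has a $2^{-L}$-approximation against its own optimum.

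### 7.3. Networks without parallel lanes

In the instances of Section 5, subdivide each lane by a private depot with no costs, and put the lane's cost and tariff on its first half. A single-sourced network of the original instance extends to one of the new instance. A $k$-stream network of the new instance contracts to one of the original instance. Both operations preserve margin and facility cost. The hardness bounds for $L$ levels therefore hold without parallel lanes on $2L$ levels.

## 8. Conclusions and future research

We have given a profit guarantee for VMI network design with any fixed number of facility levels, and a hardness bound of the same form. Without facility costs, the best guaranteed share decays exponentially in $L/k$. Under single sourcing, the asymptotic factor per level lies between $1/2$ and $2-\sqrt2$.

Three questions remain. First, we have not determined the exact rate: for large $k$, the exponents in Corollary 1 differ by a factor of about two. Second, the degree of the polynomial running time grows with $L$. Third, the hard instances have arbitrary tariffs and thin unit margins. Better guarantees may be possible for planar networks with a few tariff zones, such as those tested by Shu et al. (2012).

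## References

Aardal, K., Chudak, F.A., Shmoys, D.B., 1999. A 3-approximation algorithm for the k-level uncapacitated facility location problem. Information Processing Letters 72, 161–167.

Aggarwal, G., Feder, T., Motwani, R., Zhu, A., 2004. Algorithms for multi-product pricing. In: Proceedings of ICALP, pp. 72–83.

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. Journal of the ACM 45, 501–555.

Bateni, M., Charikar, M., Guruswami, V., 2009. MaxMin allocation via degree lower-bounded arborescences. In: Proceedings of STOC, pp. 543–552.

Byrka, J., Rybicki, B., 2012. Improved LP-rounding approximation algorithm for k-level uncapacitated facility location. In: Proceedings of ICALP, pp. 157–169.

Chakrabarty, D., Chuzhoy, J., Khanna, S., 2009. On allocating goods to maximize fairness. In: Proceedings of FOCS, pp. 107–116.

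Chen, P.C., 1992. Heuristic sampling: a method for predicting the performance of tree searching programs. SIAM Journal on Computing 21, 295–315.

Feige, U., 1998. A threshold of ln n for approximating set cover. Journal of the ACM 45, 634–652.

Feige, U., Immorlica, N., Mirrokni, V.S., Nazerzadeh, H., 2013. PASS approximation: a framework for analyzing and designing heuristics. Algorithmica 66, 450–478.

Garg, N., Konjevod, G., Ravi, R., 2000. A polylogarithmic approximation algorithm for the group Steiner tree problem. Journal of Algorithms 37, 66–84.

Geunes, J., Levi, R., Romeijn, H.E., Shmoys, D.B., 2011. Approximation algorithms for supply chain planning and logistics problems with market choice. Mathematical Programming 130, 85–106.

Halperin, E., Krauthgamer, R., 2003. Polylogarithmic inapproximability. In: Proceedings of STOC, pp. 585–594.

Krishnaswamy, R., Sviridenko, M., 2012. Inapproximability of the multi-level uncapacitated facility location problem. In: Proceedings of SODA, pp. 718–734.

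Li, Y., Shu, J., Wang, X., Xiu, N., Xu, D., Zhang, J., 2013. Approximation algorithms for integrated distribution network design problems. INFORMS Journal on Computing 25, 572–584.

Raz, R., 1998. A parallel repetition theorem. SIAM Journal on Computing 27, 763–803.

Roundy, R., 1985. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. Management Science 31, 1416–1430.

Roundy, R., 1986. A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system. Mathematics of Operations Research 11, 699–727.

Shen, Z.-J., 2006. A profit-maximizing supply chain network design model with demand choice flexibility. Operations Research Letters 34, 673–682.

Shu, J., Li, Z., Shen, H., Wu, T., Zhong, W., 2012. A logistics network design model with vendor managed inventory. International Journal of Production Economics 135, 754–761.

Sviridenko, M., Vondrák, J., Ward, J., 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. Mathematics of Operations Research 42, 1197–1218.

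Teo, C.P., Shu, J., 2004. Warehouse-retailer network design problem. Operations Research 52, 396–408.

Zhang, J., 2006. Approximating the two-level facility location problem via a quasi-greedy approach. Mathematical Programming 108, 159–176.

Zhang, S.Z., 2001. On a profit maximizing location model. Annals of Operations Research 103, 251–260.
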